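# A Sharp Threshold for Estimating Sparse Influence in a Low-rank Topic-Based Cascade Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many cascades are needed to estimate the influence matrix in the influence-receptivity model of Yu, Gupta and Kolar when few nodes are influential but all are receptive. Transmission is exponential, the number of topics is fixed, and the topic weights are observed and nondegenerate. Suppose each topic has its own $s=p^\theta$ unit-strength influencers among $p$ equally receptive nodes, with $1/3<\theta<1$. For completely observed cascades we prove a sharp threshold at
$$n^*=\frac{4(1-\theta)}{\Gamma\,(3\theta-1)}\sqrt{\frac{s^3}{p}},$$
where $\Gamma$ is an explicit function of the topic distribution. Above $n^*$ the influence matrix can be recovered exactly. Below it, for at least one topic, no estimator is asymptotically better than the zero vector. For exchangeable topic weights this failure affects every topic, and a linear-time algorithm succeeds above $2n^*$. The order $\sqrt{s^3/p}$ remains optimal for fixed entrywise accuracy when influence values are bounded and receptivities are unknown but within constant factors of each other.

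## 1 Introduction

Many people pass on a piece of news, but only a few cause others to take it up. We usually see when each person adopted the news and not who persuaded them. The influential people must then be identified from timestamps alone.

Yu, Gupta and Kolar (2020) give each node an influence vector and a receptivity vector over $K$ topics. Their fit to the MemeTracker data has an influence matrix much sparser than the receptivity matrix. They prove that a thresholded gradient method converges up to a statistical error, but give no lower bound. With exponential transmission, their assumptions require at least $K(p-1)$ cascades on $p$ nodes (Section 2.2).

In this paper we determine how far that requirement can be lowered for sparse influence and dense receptivity. We keep exponential transmission and observed, nondegenerate topic weights, and take $s=p^\theta$ influencers per topic with $1/3<\theta<1$.

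- For unit influence, disjoint influencer sets and equal receptivity, we find the threshold for exact recovery, including its constant (Theorems 1 and 2). It has order $\sqrt{s^3/p}$. With one topic and $\sqrt p$ influencers it is $4p^{1/4}$ complete cascades.
- In the same model with exchangeable topic weights, a linear-time algorithm needs only twice as many cascades (Theorem 3).
- For bounded influence values and unknown receptivities of comparable size, $\sqrt{s^3/p}$ is still the optimal order for estimating the influence matrix to fixed entrywise accuracy (Theorem 4).

The threshold is much smaller than $s$, so almost all recovered influencers never start a cascade. They are detected by the small acceleration that follows their infection. These accelerations mask one another, and the masking limits the information in one cascade to order $\sqrt{p/s}\,\log p$.

### 1.1 Related Work

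The continuous-time model is due to Gomez-Rodriguez et al. (2011), and Du et al. (2013) added topics. Netrapalli and Sanghavi (2012) and Abrahao et al. (2013) bound the number of cascades needed to recover a graph without low-rank structure. The latter prove a worst-case lower bound of order $p\Delta/\log^2\Delta$ at maximum degree $\Delta$.

The closest work concerns super-spreaders. Mossel and Sridhar (2024) and Brandenberger et al. (2025) locate a bounded number of high-degree vertices in an otherwise low-degree graph, using discrete derivatives of the infection curve. Our local statistics build on their idea. In their setting each jump is visible in a single cascade, whereas our estimators use polynomially many jumps that are each below the noise level. Dreveton et al. (2026) recover a planted dense subgraph from one cascade, in which its members are infected in a burst. In our main model the infection order after the source is uniformly random.

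All-or-nothing transitions in sparse regression are studied by Gamarnik and Zadik (2017) and Reeves et al. (2019). We deduce "nothing" from "all" through entropy increments. This idea is explained by Reeves et al. (2019) and developed for noiseless discrete channels by Niles-Weed and Zadik (2021). Refining a rough estimate on fresh data is also standard (Ndaoud and Tsybakov, 2020).

Exponential smoothing of a noisy random walk goes back to Muth (1960), and the link between filtering error and information to Duncan (1970). Related square-root information rates occur in biochemical signalling (Moor and Zechner, 2023). Our contribution is the exact information rate of these cascades, with estimators that attain it. We know of no earlier sharp threshold for this problem.

### 1.2 Organization of the Paper

Section 2 recalls the model, and Section 3 defines the sparse family and its threshold. Section 4 constructs the estimators, whose guarantees appear in Section 5. Section 6 treats unknown receptivity, and Section 7 lists open questions. All proofs are in the Appendix.

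### 1.3 Notation

Limits are taken as $p\to\infty$, and $\tilde O$ hides powers of $\log p$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(p^{-C})$ for every $C$. The Euclidean norm is $\|\cdot\|$. For $J\subseteq[K]$, we write $m_J$ for a subvector and $B_J$ for the corresponding columns of a matrix. We set $\omega=\exp(\sqrt{\log p})$.

## 2 Background

### 2.1 Influence-Receptivity Model

*Cascade generating process.* The parameters are nonnegative $p\times K$ matrices $B_1$ (influence) and $B_2$ (receptivity). A cascade has a topic weight $m$ in the probability simplex and transmission rates
$$(\alpha_{ji})=B_1\operatorname{diag}(m)B_2^\top .$$
Once infected, $j$ transmits to each $i\ne j$ after an independent exponential time of rate $\alpha_{ji}$. A node without influence cannot start a cascade, so we draw the source with probability proportional to $(B_1m)_j$.

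*Data.* We observe $n$ independent cascades with i.i.d. weights $m^1,\dots,m^n$, and write $\Sigma=\mathbb E\,mm^\top$. For each cascade we see its weight, the first $N$ infected nodes $j_1,\dots,j_N$, and their times $t_{(1)}<\dots<t_{(N)}$. Put $\tau_\ell=t_{(\ell+1)}-t_{(\ell)}$. A lower bound for $N=p$ applies to every observation window.

### 2.2 Sample Size in the Existing Guarantee

Yu et al. (2020) assume that the empirical negative log-likelihood is strongly convex in the $K$ unconstrained topic diffusion matrices. Each target node has $K(p-1)$ incoming parameters. With exponential transmission, one cascade adds a matrix of rank at most one to the Hessian in these parameters. The assumption therefore forces $n\ge K(p-1)$ at every sparsity level.

They state their theory for a common column sparsity and note that different levels can be allowed. We study sparse influence columns and dense receptivity columns.

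## 3 A Sparse-Influence Model

Let $\mathcal B$ be the set of matrices in $\{0,1\}^{p\times K}$ with exactly $s$ ones in each column and at most one in each row. Until Section 6, we take $B_1=B\in\mathcal B$ and let all entries of $B_2$ equal one. Define
$$q=\frac sp,\qquad N_0=q^{-3/2},\qquad L=\log\frac N{N_0},\qquad I=\frac{L}{2\sqrt q},\qquad \Gamma=\min_{\emptyset\ne J\subseteq[K]}\frac{\mathbb E\|m_J\|}{|J|}.$$
The threshold will be
$$n^*=\frac{s\log(1/q)}{\Gamma I}=\frac2\Gamma\cdot\frac{\log(p/s)}{\log(N/N_0)}\sqrt{\frac{s^3}{p}}. \tag{1}$$

The intuition for one topic is as follows. After $x$ infections, about $qx$ influencers are active. A window of $b$ waiting times measures their number with error $qx/\sqrt b$. During that window the number fluctuates by $\sqrt{qb}$. The two quantities balance at $b=\sqrt q\,x$, and a window of this length carries a constant amount of information. Beyond position $N_0$ each window contains many influencers, and there are about $L/\sqrt q$ such windows. Formula (1) divides the entropy of the influencer set by the resulting information $I$.

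## 4 Estimation

### 4.1 Reparameterization

Let $u=Bm$ and $U_\ell=\sum_{i\le\ell}u_{j_i}$. After $\ell$ infections, every uninfected node has hazard $U_\ell$. Given the source, the remaining order is therefore uniform, and
$$\tau_\ell=\frac{E_\ell}{(p-\ell)U_\ell},$$
where the $E_\ell$ are independent standard exponentials, independent of the order.

A *guess* is a matrix $\hat B\in[0,1]^{p\times K}$ with column sums $s$. The *flat guess* has all entries equal to $q$. A guess defines observable residuals
$$R_\ell=(p-\ell)\hat U_\ell\tau_\ell-1,\qquad \hat U_\ell=\sum_{i\le\ell}(\hat Bm)_{j_i}.$$
For $a\in\mathbb R^p$ with average $\bar a$, put $V_\ell(a)=\sum_{i\le \ell}(a_{j_i}-\bar a)$.

### 4.2 Parameter Estimation

Fix constants $M,\beta$ and let $d=\lceil KM^2\rceil$. Starting at $x=\lceil\omega N_0\rceil$, cut each cascade into consecutive blocks $\{x+1,\dots,x+b\}$ with $b=\lceil M\sqrt q\,x\rceil$. Stop before passing position $N/\omega$.

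The vectors $f_h(i)=\sqrt{2/b}\cos(\pi h(i-\frac12)/b)$, $1\le h\le d$, are orthonormal and orthogonal to constants. Using the residuals of the flat guess, define vectors $Y,X(a)\in\mathbb R^d$ for each block by
$$Y_h=\sum_{i=1}^bf_h(i)R_{x+i},\qquad X_h(a)=-\frac1{qx}\sum_{i=1}^bf_h(i)V_{x+i}(a).$$
With $\psi(w)=\min\{\|w\|^2/2,\,2\beta\}$, our first estimator solves
$$\mathop{\text{minimize}}_{B'\in\mathcal B}\quad\sum_{c}\ \sum_{\text{blocks of }c}\psi\big(Y-X(B'm^c)\big). \tag{2}$$

### 4.3 Scoring Algorithm

Fix a guess and a *gain* $g=g(m)\in[g_0,2]$, where $g_0>0$ is constant. At position $x$, let $b$ be $\sqrt q\,x/g$ rounded down to a power of $1+1/\log p$. Take weights $\gamma_i\propto e^{-i/b}$, $1\le i\le\lceil b\log p\rceil$, that sum to one. Set
$$R_x^-=\sum_i\gamma_iR_{x-i},\qquad D_x=R_x^--\sum_i\gamma_iR_{x+i-1}.$$
Let $x_c(j)$ be the position of node $j$ in cascade $c$. The *score matrix* of $n$ cascades is
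$$T_{jk}=\frac{s}{nL}\sum_{c:\ \omega N_0\le x_c(j)\le N/\omega}\frac{m_k^c}{g(m^c)}\,D^c_{x_c(j)}.$$

**Algorithm 1** (with constants $\epsilon,\delta$).

1. Compute an initial guess $\hat B$ in one of two ways.
   - (a) Solve (2) on $\lceil(1+\epsilon/2)n^*\rceil$ cascades.
   - (b) Compute $T$ on $\lceil(2+\epsilon/2)n^*\rceil$ cascades, with the flat guess and $g=\|m\|$. Put ones at the $s$ largest entries of each column and zeros elsewhere.
2. Compute $T$ on $\lceil\epsilon n^*/3\rceil$ unused cascades, with guess $\hat B$ and $g=\delta$.
3. Round each entry of $\hat B+\delta T\Sigma^{-1}$ to the nearest integer.

Option (a) is an exhaustive search. With option (b), the algorithm takes $O(nN+p)$ arithmetic operations. Indeed, $b$ changes only $O(\log^2p)$ times per cascade, and between changes the geometric averages are updated in constant time.

## 5 Theoretical Results

We begin with the assumptions.

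**Assumption 1.** The number of topics $K$ is fixed. For a constant $c_0>0$, we have $q\le p^{-c_0}$ and $p^{c_0}N_0\le N\le p$.

This covers $N=p$ and $s=p^\theta$ for every $\theta\in(1/3,1)$. In that case (1) is the formula in the abstract.

**Assumption 2.** The law of $m$ is fixed, and the smallest eigenvalue $\mu$ of $\Sigma$ is positive. This law and $s$ are known.

Our first result is the lower bound.

**Theorem 1.** *In the model of Section 3, suppose Assumptions 1 and 2 hold. Let $B$ be uniform on $\mathcal B$, let $J$ attain the minimum defining $\Gamma$, and fix $\epsilon\in(0,1)$. If $n\le(1-\epsilon)n^*$, then*
$$\inf_{\tilde B}\ \mathbb E\|\tilde B_J-B_J\|_F^2=(1-o(1))\,|J|\,s,$$
*even if the estimator is given all columns outside $J$. Moreover, for $k\in J$, any data-dependent list of $s$ nodes contains $o(s)$ influencers of topic $k$ in expectation.*

The zero matrix has error $|J|s$, so the data give no leading-order improvement. Yu et al. (2020) measure squared Frobenius error after balancing the column norms of $B_1$ and $B_2$. In that loss, Theorem 1 gives a relative error of at least $|J|/(2K)-o(1)$ for every method.

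The next result shows that the constant in (1) is exact.

**Theorem 2.** *In the model of Section 3, suppose Assumptions 1 and 2 hold, and fix $\epsilon\in(0,1)$. There are constants $M,\beta,\delta$ such that, if $n\ge(1+\epsilon)n^*$, Algorithm 1 with option (a) returns $B$ with probability $1-o(1)$, uniformly over $B\in\mathcal B$.*

Suppose the coordinates of $m$ are exchangeable, as for a symmetric Dirichlet law. Then
$$\mathbb E\|m_J\|\ge\mathbb E\frac{\|m_J\|^2}{\|m\|}=\frac{|J|}K\,\mathbb E\|m\|.$$
Hence $\Gamma=\mathbb E\|m\|/K$, and Theorem 1 applies with $J=[K]$. The whole matrix passes from nothing to exact recovery at $n^*$. Compared with single-topic cascades, mixing multiplies the threshold by exactly $1/\mathbb E\|m\|\le\sqrt K$.

**Theorem 3.** *Under the conditions of Theorem 2, suppose also that the coordinates of $m$ are exchangeable. There is a constant $\delta$ such that, if $n\ge(2+\epsilon)n^*$, Algorithm 1 with option (b) returns $B$ with probability $1-o(1)$, uniformly over $B\in\mathcal B$.*

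## 6 Some Variants and Extensions

We now allow unequal influence, overlapping topics and unknown receptivity. Fix $\kappa\ge1$, and let $\mathcal C_\kappa$ consist of the pairs $(B_1,B_2)$ such that:

- $B_1$ has entries in $[0,\kappa]$ and column sums in $[s/\kappa,\kappa s]$;
- $B_2$ has entries in $[1/\kappa,\kappa]$ and column averages one.

The last condition fixes the scale of the factorization.

At position $x$, take $b=\lceil\sqrt q\,x\rceil$ and define
$$\hat\lambda(z)=\frac{b-1}{p\,(t_{(z+b)}-t_{(z)})},\qquad \Delta_x=2\hat\lambda(x)-\hat\lambda(x-b)-\hat\lambda(x+b).$$
Let $w_{cj}=N_0/x_c(j)$ if $p^{c_0/20}\le x_c(j)/N_0\le p^{c_0/10}$, and $w_{cj}=0$ otherwise. Estimate row $j$ of $B_1$ by the weighted regression
$$\Big(\sum_cw_{cj}\,m^cm^{c\top}\Big)^{-1}\sum_cw_{cj}\,\Delta^c_{x_c(j)}\,m^c, \tag{3}$$
or by zero if the matrix is singular. This takes $O(nN+p)$ operations and does not use $B_2$.

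**Theorem 4.** *Suppose Assumptions 1 and 2 hold, and fix $\epsilon\in(0,1/2)$. There is $C=C(\kappa,K,c_0,\mu)$ such that, with $n=\lceil C\epsilon^{-2}\sqrt{s^3/p}\,\rceil$, the estimator (3) has maximum entrywise error at most $\epsilon$ with probability $1-o(1)$, uniformly over $\mathcal C_\kappa$. No estimator has this property when $n\le n^*/2$.*

For fixed accuracy, the sample complexity over $\mathcal C_\kappa$ is therefore $\Theta(\sqrt{s^3/p})$.

## 7 Conclusion

Under Assumptions 1 and 2, sparse influence among comparably receptive nodes can be learned from order $\sqrt{s^3/p}$ cascades, and this order cannot be improved. For unit influence on disjoint sets and equal receptivity, we found the exact constant.

We do not know whether the factor two in Theorem 3 is necessary for polynomial-time algorithms, or what the sharp constant is over $\mathcal C_\kappa$. We have not treated estimation of $B_2$, the range $s\le p^{1/3}$, or Rayleigh transmission.

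## Appendix A. Technical proofs

Assumption 1 gives $L\asymp\log(1/q)\asymp\log p$ and $\omega=q^{-o(1)}$. Also, $\omega$ exceeds every power of $\log p$. We never use more than $p$ cascades, so w.o.p. events can be intersected over cascades, nodes and positions. Error terms may depend on the fixed constants, but are uniform in $B$, the guess, $m$ and the position.

### A.1 Residuals in One Cascade

Fix $B\in\mathcal B$, a guess $\hat B$ and a weight $m$. Put $e=(B-\hat B)m$ and $\sigma^2=\|e\|^2/s$. Then $\sum_je_j=0$, $|e_j|\le1$, $\sigma^2\le2$, and
$$R_\ell=r_\ell+(1+r_\ell)(E_\ell-1),\qquad r_\ell=-V_\ell(e)/U_\ell. \tag{4}$$
Let $\mathcal G$ be the event that, for $a\in\{u,e\}$ and all $0\le\ell'<\ell\le p$,
$$|V_\ell(a)-V_{\ell'}(a)|\le\big(1+\sqrt{q(\ell-\ell')}\big)\log^2p .$$
Bernstein's inequality is valid for sampling without replacement (Hoeffding, 1963, Theorem 4). It shows that $\mathcal G$ holds w.o.p. given the source, and also given one further value $j_x=j$. Such conditioning changes the means of these sums by $O(1)$. Bernstein's inequality also gives, for deterministic coefficients $z$,
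$$\Big|\sum_\ell z_\ell(E_\ell-1)\Big|\le\|z\|\log^2p\quad\text{w.o.p.} \tag{5}$$

**Lemma 5.** *Let $N_0/\omega\le x<p$, $b\asymp\sqrt q\,x$, $\ell<p$ and $|\ell-x|\le2b\log p$. Put $\zeta_x=V_x(e)V_x(u)/(qx)^2$. On $\mathcal G$ we have $r_\ell=\tilde O((qx)^{-1/2})$ and*
$$r_\ell=\zeta_x-\frac{V_\ell(e)}{q\ell}+O\Big(\frac{q^{1/6}}{qx}\Big), \tag{6}$$
$$r_\ell=\zeta_x-\frac{V_\ell(e)}{qx}+o(b^{-1/2}). \tag{7}$$

*Proof.* For $a\in\{u,e\}$ we have $V_\ell(a)=\tilde O(\sqrt{qx})$. Together with $U_\ell=q\ell+V_\ell(u)$, this gives the first claim and the identity
$$r_\ell=-\frac{V_\ell(e)}{q\ell}+\frac{V_\ell(e)V_\ell(u)}{q\ell\,U_\ell}.$$
Since $qx\ge q^{-1/2}/\omega$,
$$V_\ell(a)-V_x(a)=\tilde O(1+q^{1/4}\sqrt{qx})=O(q^{1/5}\sqrt{qx}),\qquad q\ell\,U_\ell=(qx)^2\big(1+O(q^{1/5})\big).$$
This proves (6).

For (7), note that $(qx)^{-1}\asymp\sqrt{N_0/x}\;b^{-1/2}=O(\sqrt{\omega/b})$. Replacing $\ell$ by $x$ in the denominator costs $\tilde O(x^{-1/2})=\tilde O(q^{1/4}b^{-1/2})$. ∎

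**Lemma 6.** *Condition on $m$ and the source.*

*(i) For $N_0/\omega\le x<p$,*
$$\mathbb E\big[(R_x^--r_x)^2\mathbf 1_{\mathcal G}\big]\le\frac{g+\sigma^2/g+o(1)}{2\sqrt q\,x}.$$

*(ii) For $\omega N_0\le x\le N/\omega$, conditionally also on $j_x=j$,*
$$\mathbb E[D_x\mathbf 1_{\mathcal G}]=\frac{e_j+o(1)}{qx},\qquad\mathbb E[D_x^2\mathbf 1_{\mathcal G}]\le\frac{g+\sigma^2/g+o(1)}{\sqrt q\,x},$$
*and $|D_x|=\tilde O(\sqrt{q/\omega})$ w.o.p.*

*Proof.* Put $\bar\gamma_i=\sum_{i'>i}\gamma_{i'}$ for $i\ge0$. Since $b\to\infty$, geometric sums give
$$\sum\gamma_i^2\sim\frac1{2b},\qquad\sum\bar\gamma_i^2\sim \frac b2,\qquad\sum\bar\gamma_i\sim b.$$
Given an order in $\mathcal G$, (4) shows that $R_x^-$ has variance $(1+o(1))/(2b)$ and $D_x$ has variance $(1+o(1))/b$. By (7), up to $o(b^{-1/2})$, the conditional means of $R^-_x-r_x$ and $D_x$ are respectively
$$\frac1{qx}\sum_{i\ge0}\bar\gamma_ie_{j_{x-i}}\qquad\text{and}\qquad\frac1{qx}\sum_{i\in\mathbb Z}\bar\gamma_{|i|}e_{j_{x+i}}. \tag{8}$$

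At distinct unconditioned positions, $\mathbb Ee_{j_\ell}^2=q(\sigma^2+o(1))$ and $\mathbb Ee_{j_\ell}e_{j_{\ell'}}=O(q/p)$. As $b=o(p)$, the first expression in (8) has second moment
$$\frac{qb\,(\sigma^2+o(1))}{2(qx)^2}=\frac{\sigma^2/g^2+o(1)}{2b}.$$
In the second expression, the conditioned term $e_j/(qx)$ is $o(b^{-1/2})$ because $x\ge\omega N_0$. The other terms give twice the displayed moment. Adding the conditional variances and using $b\sim\sqrt q\,x/g$ proves both second-moment bounds.

For the mean of $D_x$, use (6). The term $\zeta_x$ cancels, $\ell/x\to1$, and
$$\mathbb EV_\ell(e)=e_{j_1}+e_j\mathbf 1\{\ell\ge x\}+O(\ell/p).$$
The source term cancels to leading order, and $\ell/p\to0$. Restricting to $\mathcal G$ has negligible effect because $|V_\ell(e)|\le p$.

Finally, (5), (7) and the definition of $\mathcal G$ give $|D_x|=\tilde O(b^{-1/2})$ w.o.p., and $b\gtrsim\omega/q$. ∎

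### A.2 Accuracy of the Score Matrix

**Lemma 7.** *Suppose $\|(B-\hat B)m\|^2\le s\,g(m)^2$ for all $m$, and put $G=\mathbb E[mm^\top/g(m)]$. For fixed $t>0$ and $n\le p$,*
$$\mathbb P\Big(\big|T_{jk}-[(B-\hat B)G]_{jk}\big|>t\Big)\le2\exp\Big(-(1-o(1))\frac{nIt^2}{2sG_{kk}}\Big)+O(p^{-3}).$$

*Proof.* The entry $T_{jk}$ averages $n$ independent copies of $\xi=sm_kD_x/(gL)$. Here $x$ is the position of $j$, and $\xi=0$ if $x$ is out of range. Set $\xi$ to zero also when $\mathcal G$ or the last bound of Lemma 6 fails. W.o.p. this changes no summand. By the Cauchy–Schwarz inequality, it changes the mean in Lemma 6(ii) negligibly.

Node $j$ is the source with probability at most $1/s$, and otherwise its position is uniform. The sum of $1/x$ over the range is $(1+o(1))L$. Lemma 6(ii), with $\sigma\le g$, therefore gives
$$\mathbb E\xi=[(B-\hat B)G]_{jk}+o(1),\qquad\mathbb E\xi^2\le\frac sI\,(G_{kk}+o(1)),\qquad|\xi|=o(s/I).$$
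Bernstein's inequality completes the proof. ∎

### A.3 Proof of Theorem 2

We first analyze the initialization.

**Lemma 8.** *For all $\epsilon,\delta\in(0,1)$ there are $M,\beta$ such that, with $n=\lceil(1+\epsilon/2)n^*\rceil$, every minimizer of (2) satisfies $\|\hat B-B\|_F^2\le\delta^2s$ with probability $1-o(1)$.*

*Proof.* The total number of blocks is $\nu=(1+o(1))\,2nI/M\asymp s\log p$.

*Step 1: linearization.* For each block put $Z_h=\sum_if_h(i)(E_{x+i}-1)$. For the flat guess, $V_\ell(e)=V_\ell(u)$. Equations (4), (5) and (7), with $\sum_if_h(i)=0$, give $Y=X(Bm)+Z+o(1)$ in all blocks w.o.p. Since $\psi$ is Lipschitz, the objective in (2) is within $o(\nu)$ of
$$F(B')=\sum_{\text{blocks}}\psi\big(Z+X((B-B')m)\big),$$
simultaneously for all $B'$.

The terms of $F(B)$ are independent and bounded, with means at most $d/2$. With probability $1-o(1)$, every minimizer thus satisfies
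$$F(\hat B)\le\nu(d/2+1). \tag{9}$$

*Step 2: counting candidates.* Let $S$ be the set of the $Ks$ true influencers. Write $B-B'=C-C'$, where $C$ is supported on rows in $S$ and $C'$ on rows outside $S$. Let $v_k$ count the true influencers of topic $k$ whose row in $B'$ is zero, and put $v=\sum_kv_k$. Then $C'$ has exactly $v$ nonzero rows.

There are at most $(K+1)^{Ks}=e^{O(s)}$ choices of $C$. Each determines $v$ and allows at most $\binom pvK^v\le q^{-v}e^{O(s)}$ choices of $C'$.

Put $\bar\alpha=\mathbb E\|Cm\|/\sqrt s$. The function
$$z\mapsto\mathbb E\Big(\sum_kz_km_k^2\Big)^{1/2}-\Gamma\sum_kz_k$$
is concave on $[0,1]^K$ and nonnegative at the vertices, so it is nonnegative everywhere. Since $\|Cm\|^2\ge\sum_kv_km_k^2$, we obtain
$$v\le\bar\alpha s/\Gamma. \tag{10}$$
Also $\|C\|_F^2\ge v=\|C'\|_F^2$ and $\|Cm\|^2\le Ks$. Hence
$$\|B-B'\|_F^2>\delta^2s\quad\Longrightarrow\quad\bar\alpha\ge\frac{\mathbb E\|Cm\|^2}{s\sqrt K}\ge\frac{\mu\delta^2}{2\sqrt K}. \tag{11}$$

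*Step 3: one block.* Fix $B'$ and condition on all topic weights. Reveal the cascades one at a time. The *past* of a block consists of the earlier cascades and the values $j_\ell,E_\ell$ for $\ell\le x$.

Put $a=Cm$ and $a'=C'm$. The numbers
$$\alpha^2=\frac1s\sum_{\ell>x}a_{j_\ell}^2,\qquad\alpha'^2=\frac1s\sum_{\ell>x}(a'_{j_\ell})^2$$
lie in $[0,K]$ and are determined by the past. Define
$$W=Z+X(a)-\mathbb E[X(a)\mid\text{past}],\qquad W'=X(a')-\mathbb E[X(a')\mid\text{past}].$$
Let $\Lambda=\operatorname{diag}\big(M^2/(\pi h)^2\big)_{h\le d}$ and $\Omega_\alpha=\mathrm{Id}+\alpha^2\Lambda$. We claim that, uniformly in $B'$ and the past, the conditional law of $(W,W')$ is within $o(1)$ of
$$\mathcal N(0,\Omega_\alpha)\otimes\mathcal N(0,\alpha'^2\Lambda) \tag{12}$$
in bounded-Lipschitz distance.

Summation by parts gives $X_h(a)=\sum_{i\le b}c_{hi}(a_{j_{x+i}}-\bar a)$, where
$$c_{hi}=\frac{\sqrt{2/b}\,\sin(\pi h(i-1)/b)}{2qx\sin(\pi h/(2b))}.$$
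Thus $q\sum_ic_{hi}c_{h'i}\to\Lambda_{hh'}$ and $\max|c_{hi}|=O(\omega^{-1/2})$. The $P=p-x$ remaining nodes are in uniform order. For $z,z'\in\{a,a'\}$, the conditional covariance of $X_h(z)$ and $X_{h'}(z')$ is therefore
$$\frac1{P-1}\Big(\sum_ic_{hi}c_{h'i}-\frac1P\sum_ic_{hi}\sum_ic_{h'i}\Big)\Big(\sum_jz_jz'_j-\frac1P\sum_jz_j\sum_jz'_j\Big),$$
where $j$ runs over those nodes. Since $b,s=o(p)$, $P\sim p$, and $a,a'$ have disjoint supports, these covariances are the ones required for (12), up to $o(1)$.

We use the following consequence of Bolthausen (1984). If $\rho$ is a uniform permutation and $\sum_iA_{i\rho(i)}$ has variance $\varsigma^2>0$, then its standardization is within $O(\max|A_{ij}|/\varsigma)$ of a standard normal in Kolmogorov distance. Apply this to linear combinations of $X(a)$ and $X(a')$, along any subsequence on which $\alpha,\alpha'$ converge. Centered combinations with vanishing variance converge to zero. The vector $Z$ is independent of them and asymptotically standard normal by Lindeberg's theorem. The Cramér–Wold device proves the claim.

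Let $\phi(w)=\min\{w^\top\Omega_\alpha^{-1}w/2,\,\beta\}$. For $W_0\sim\mathcal N(0,\Omega_\alpha)$ and any $y\in\mathbb R^d$, Gaussian integration gives
$$\mathbb E\,e^{\phi(W_0)-\psi(W_0-y)}\le(\det\Omega_\alpha)^{-1/2}+e^{-\beta}.$$
Given $M$, choose $\beta$ so that $e^{-\beta}\le(\det\Omega_{\sqrt K})^{-1/2}$ and $\mathbb E\min\{\chi_d^2/2,\beta\}\ge(d-1)/2$.

The block's contribution to $F(B')$ is $\Psi=\psi(W-W'-y)$ for a vector $y$ determined by the past. The functions involved are bounded and Lipschitz, uniformly in $y$ and $\alpha$. For large $p$, (12) therefore yields
$$\mathbb E[\phi(W)\mid\text{past}]\ge\frac d2-1,\qquad\mathbb E\big[e^{\phi(W)-\Psi+\frac12\log\det\Omega_\alpha-1}\mid\text{past}\big]\le1. \tag{13}$$

*Step 4: all blocks and candidates.* The variables $\phi(W)$ depend on $B'$ only through $C$. By Azuma's inequality, $\sum\phi(W)\ge\nu(d/2-2)$ for all $C$, except with probability $e^{O(s)-\nu/(2\beta^2)}=o(1)$.

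For each $B'$, the second bound in (13) and Markov's inequality give
$$\sum\Big(\phi(W)-\Psi+\tfrac12\log\det\Omega_\alpha-1\Big)\le v\log(1/q)+\nu,$$
except with probability $q^ve^{-\nu}$. By Step 2, these probabilities sum to at most $e^{O(s)-\nu}=o(1)$. Hence, simultaneously for all $B'$,
$$F(B')\ge\nu(d/2-4)+\sum\tfrac12\log\det\Omega_\alpha-v\log(1/q). \tag{14}$$

The product formula for $\sinh$, with $d\ge KM^2$, gives
$$\tfrac12\log\det\Omega_\alpha\ge\tfrac12\log\frac{\sinh\alpha M}{\alpha M}-1\ge\frac{\alpha M}2-\tfrac12\log(1+2\sqrt KM)-1.$$
W.o.p. only $o(s)$ members of $S$ occur in the first $p/\omega$ positions of any cascade. Then $\alpha=\|Cm^c\|/\sqrt s+o(1)$ for all blocks and all $C$. The functions $m\mapsto\|Cm\|/\sqrt s$ are uniformly bounded and uniformly Lipschitz on the simplex, so they obey a uniform law of large numbers. The average of $\alpha$ over blocks is thus $\bar\alpha+o(1)$ in probability, uniformly in $C$.

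Finally, (10) gives $v\log(1/q)\le\bar\alpha In^*=(1+o(1))\bar\alpha\nu M/(2+\epsilon)$. Substituting in (14),
$$\frac{F(B')}\nu\ge\frac d2+\bar\alpha M\Big(\frac12-\frac1{2+\epsilon}\Big)-\tfrac12\log(1+2\sqrt KM)-5-o(1).$$
For a large constant $M$, every candidate with $\|B-B'\|_F^2>\delta^2s$ violates (9), by (11). ∎

*Refinement.* Take $\delta=\epsilon c_0\mu^2/(108K)$, and condition on an initial guess with $\|\hat B-B\|_F^2\le\delta^2s$. Lemma 7 applies to the unused cascades with $g=\delta$ and $G=\Sigma/\delta$. Take $t=\mu/(3\sqrt K\delta)$. Since $\Gamma\le1$ and $\Sigma_{kk}\le1$,
$$\frac{(\epsilon n^*/3)\,It^2}{2sG_{kk}}\ge\frac{\epsilon\mu^2\log(1/q)}{54K\delta}\ge2\log p.$$
With probability $1-o(1)$, all entries of $T-(B-\hat B)\Sigma/\delta$ are then at most $t$ in absolute value. Each row of $\hat B+\delta T\Sigma^{-1}-B$ has norm at most $1/3$, so rounding returns $B$. ∎

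### A.4 Proof of Theorem 1

Let $P_B$ be the law of one observed cascade, including its topic weight.

**Lemma 9.** *For every guess $\hat B$ and gain function $g$, there is a law $Q$ such that, for all $B\in\mathcal B$,*
$$\mathrm{KL}(P_B\|Q)\le I\cdot\mathbb E_m\Big[\frac g2+\frac{\|(B-\hat B)m\|^2}{2gs}\Big]+o(I).$$

*Proof.* Let $x_0=\lceil N_0/\omega\rceil$. Augment the cascade with the rows of $B$ at $j_1,\dots,j_{x_0}$. It suffices to construct $Q$ for the augmented data, because marginalization decreases divergence. We generate the data in three stages and use the chain rule.

First, $Q$ draws $m$ from its true law and draws the order uniformly. Only the source contributes to the divergence, and it contributes at most $\log(1/q)$.

Second, $Q$ draws the $x_0$ rows independently. Each coordinate vector has probability $q$, and zero has probability $1-Kq$. This costs $O((1+qx_0)\log p)=o(I)$. The rows determine the true conditional law of $\tau_1,\dots,\tau_{x_0}$, which $Q$ uses at no cost. When a rate is zero, $Q$ may use any law.

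Third, let $x_0<x<N$, and let $\tilde r_x$ be $R_x^-$ clipped to $[-1/\log p,1/\log p]$. Under $Q$, the time $\tau_x$ is exponential with mean
$$\frac{1+\tilde r_x}{(p-x)\max\{\hat U_x,1\}}.$$
This step costs $\varrho-1-\log\varrho$, where $\varrho$ is the ratio of the true mean to this one.

On $\mathcal G$ we have $\varrho=(1+r_x)/(1+\tilde r_x)$ and $|r_x|\le1/\log p$. The cost is then at most $(\frac12+o(1))(R_x^--r_x)^2$. Off $\mathcal G$, the cost is at most $\varrho+1/\varrho\le4s/u_{j_1}$. This contributes negligibly, since $\mathbb E[1/u_{j_1}\mid m]\le K$ and $\mathcal G$ holds w.o.p. given the source.

It remains to sum Lemma 6(i), using $\sum_{x_0<x<N}1/x=(1+o(1))L$. ∎

Let $\mathcal D_t$ consist of the columns $B_{J^c}$ and the first $t$ cascades. The posterior mean $\hat B^t=\mathbb E[B\mid\mathcal D_t]$ is a guess. Put $z_t=\mathbb E\|\hat B^t_J\|_F^2/s$, which is nondecreasing in $t$ by Jensen's inequality. For each fixed $m$,
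$$\mathbb E\|(B-\hat B^t)m\|^2=s\|m_J\|^2-\mathbb E\|\hat B_J^tm_J\|^2 .$$

Fix $\eta\in(0,1)$ and take $g=\|m_J\|+\eta\le2$. Conditional mutual information is at most the expected divergence from any law determined by $\mathcal D_t$. Writing $H$ for entropy, Lemma 9 gives, for large $p$,
$$H(B\mid\mathcal D_t)-H(B\mid\mathcal D_{t+1})\le I\Big(|J|\Gamma+\eta-\frac\mu4z_t\Big). \tag{15}$$

Counting matrices gives
$$H(B\mid\mathcal D_0)=|J|s\log(1/q)+O(s)=(1+o(1))\,|J|\Gamma In^*.$$
For $n_1=\lceil(1+\eta)n^*\rceil$, Theorem 2 and Fano's inequality give $H(B\mid\mathcal D_{n_1})=o(In^*)$. Summing (15) over $t<n_1$ yields
$$\frac\mu4\,\epsilon n^*z_n\le\frac\mu4\sum_{t<n_1}z_t\le\big((K+2)\eta+o(1)\big)n^*.$$
Since $\eta$ is arbitrary, $z_n\to0$. The minimum mean squared error is $|J|s-sz_n$, which proves the first claim.

If $a$ is the indicator of a data-dependent list of $s$ nodes and $k\in J$, then
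$$\mathbb E\langle a,B_{\cdot k}\rangle=\mathbb E\langle a,\hat B^n_{\cdot k}\rangle\le s\sqrt{z_n}=o(s).$$
This proves the second claim. ∎

### A.5 Proof of Theorem 3

The flat guess satisfies $\|(B-\hat B)m\|^2=s\|m\|^2-sq$, so Lemma 7 applies with $g=\|m\|$. By exchangeability, $G$ has diagonal entries $\Gamma$ and a common off-diagonal entry $\Gamma'$, taken as zero if $K=1$. Since $G\succeq\Sigma\succ0$, we have $\Gamma'<\Gamma$.

Choose $t\in(\Gamma',\Gamma)$ with $(1+\epsilon/4)t^2>\Gamma^2$, and consider the set $\{j:T_{jk}>t\}$. By Lemma 7, a node without influence belongs to this set with probability at most
$$2q^{(1+\epsilon/4)t^2/\Gamma^2-o(1)}+O(p^{-3})=o(q).$$
Each of the $Ks$ influencers is classified incorrectly with probability $o(1)$. With probability $1-o(1)$, the set therefore differs from the support of column $k$ in $o(s)$ nodes.

This set and the set of the $s$ largest scores are nested, so passing to the latter at most doubles the number of errors. Thus $\|\hat B-B\|_F^2=o(s)$, and the refinement argument of Section A.3 applies. ∎

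### A.6 Proof of Theorem 4

The class $\mathcal C_\kappa$ contains the model of Section 3. There, entrywise error below $1/2$ gives exact recovery, so the lower bound follows from Theorem 1.

For the upper bound, fix $m$ and a position $x$ in the range used by (3). Put $u=B_1m$, $y=x/N_0$ and $x'=x-b$. Then $b\sim y/q$ and $qx=y/\sqrt q$. The quantities $y\sqrt q$, $y^2N_0/p$ and $y^2/s$ tend to zero polynomially, while $y$ grows polynomially.

*The total rate.* Row $j$ of $(\alpha_{ji})$, including its diagonal entry, sums to $pu_j$ and has entries in $[u_j/\kappa,\kappa u_j]$. By the Markov property, $\tau_\ell=E_\ell/(p\lambda_\ell)$ with the $E_\ell$ independent of the order, where
$$\lambda_\ell=U_\ell-\frac1p\sum_{i,i'\le\ell}\alpha_{j_ij_{i'}}.$$
Let $P_\ell(j)$ be the conditional probability that $j_{\ell+1}=j$, and put $\bar u_\ell=\sum_jP_\ell(j)u_j$. For $\ell\le2x$, each uninfected node has $P_\ell(j)\asymp1/p$. The next increment of $U_\ell$ therefore has conditional mean and variance $O(q)$. Its conditional mean has order $q$ as long as $U_\ell\le s/(2\kappa)$.

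The martingale Bernstein inequality (Freedman, 1975) shows that, w.o.p.,
$$U_{x'}\asymp qx,\qquad U_{x+2b}-U_{x'}=O(y).$$
Call this event $\mathcal A$. On $\mathcal A$, for $x'\le\ell\le x+2b$,
$$\lambda_\ell=\lambda_{x'}+U_\ell-U_{x'}+O(y^2N_0/p). \tag{16}$$
Over this window, the hazard of an uninfected node has order $y/\sqrt q$ and changes by $O(y)$. For $j$ still uninfected, it follows that
$$P_\ell(j)=P_{x'}(j)\big(1+O(\sqrt q)\big),\qquad\bar u_\ell=\bar u_{x'}+O(q^{3/2}+y/p)=\bar u_{x'}+o(1/b). \tag{17}$$

*Decomposition of $\Delta_x$.* In each of the three windows, $\hat\lambda$ equals $(b-1)/\sum E_\ell$ times the harmonic mean of the $\lambda_\ell$ with weights proportional to $E_\ell$. On $\mathcal A$, that mean is within $O(y\sqrt q)$ of the weighted arithmetic mean. By (5), the latter is w.o.p. within $\tilde O(y/\sqrt b)=o(1)$ of the plain average $\bar\lambda$. Hence, w.o.p.,
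$$\hat\lambda=\bar\lambda+\Big(\frac{b-1}{\sum E_\ell}-1\Big)\bar\lambda+o(1).$$
The bracket has mean zero and variance $1/(b-2)$. Let $\xi^0$ be the combined contribution of these three middle terms to $\Delta_x$, multiplied by $\mathbf 1_{\mathcal A}$. Given the order, $\xi^0$ has mean zero and variance $O((qx)^2/b)=O(y)$.

By (16), the three averages $\bar\lambda$ contribute $\sum_{x'<i<x+2b}c_iu_{j_i}+o(1)$. The coefficients are deterministic and satisfy $|c_i|\le1$ and $c_x=1$. They sum to zero because a second difference annihilates linear functions.

Let $\xi^-$ and $\xi^+$ be the sums of $c_i(u_{j_i}-\bar u_{i-1})$ over $i<x$ and $i>x$, respectively. By (17), w.o.p.,
$$\Delta_x=u_{j_x}+\xi+o(1),\qquad\xi=\xi^-+\xi^++\xi^0. \tag{18}$$
Both $\xi^\pm$ are martingale sums with bounded increments and total conditional variance $O(y)$. Together with (5), this gives $|\xi|=\tilde O(\sqrt y)$ w.o.p. Since $P_{x-1}(j)=O(1/p)$, we also have
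$$\mathbb E\big[\xi^2\mathbf 1\{j_x=j\}\big]=O(y/p). \tag{19}$$

The variables $\xi^+$ and $\xi^0$ have mean zero on $\{j_x=j\}$. For the remaining term,
$$\mathbb E\big[\xi^-\mathbf 1\{j_x=j\}\big]=\mathbb E\big[\xi^-\,(P_{x-1}(j)-P_{x'}(j))\big].$$
By (17), the difference on the right is $O(\sqrt q/p)$ unless $\mathcal A$ fails or $j$ is infected between positions $x'$ and $x$. That exceptional event has probability $O(b/p)$, and on it the difference is $O(1/p)$. The Cauchy–Schwarz inequality gives
$$\big|\mathbb E[\xi\mathbf 1\{j_x=j\}]\big|=O\big(p^{-1}\sqrt{y(q+b/p)}\big)=o(1/p). \tag{20}$$

*The regression.* Put $\chi=n(N_0/p)\log p\ge C\epsilon^{-2}\log p$. Node $j$ is the source with probability $O(1/s)$, and is otherwise infected before position $x$ with probability $O(x/p)$. Hence $\mathbb P(j_x=j\mid m)\asymp1/p$.

The expectation of $\sum_cw_{cj}m^cm^{c\top}$ thus has smallest eigenvalue of order $\chi$, and $\mathbb E\sum_cw_{cj}=O(\chi)$. All summands have entries in $[0,1]$. By Bernstein's inequality, the deviations are $O(\sqrt{\chi\log p})$ with probability $1-O(p^{-2})$. For large $C$, the inverse in (3) then has norm $O(1/\chi)$.

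Now consider $\sum_cw_{cj}\xi^cm^c$, where $\xi^c$ is evaluated at the position of $j$. Its summands have norm at most one w.o.p., so we may truncate them at that level with negligible change of mean. By (19) and (20), the sum has mean $o(\chi)$ and coordinate variances $O(\chi)$. It is therefore $o(\chi)+O(\sqrt{\chi\log p})$ with probability $1-O(p^{-2})$.

Since $u_j$ is the inner product of $m$ with row $j$ of $B_1$, (18) bounds the error in that row by
$$O\big(\sqrt{\log p/\chi}\big)+o(1)=O(\epsilon/\sqrt C)+o(1).$$
A union bound over the nodes, with $C$ large, completes the proof. ∎
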